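# A Replacement Proof of the Null Distribution of the Generalized Similarity U Test

Claude

*Autonomous unpublished manuscript*

**Summary.** Similarity-based tests are used to relate sets of genetic variants to multiple phenotypes. The generalized similarity U (GSU) test of Wei and Lu (2015) rests on one limit theorem: under independence and finite second moments, the scaled statistic converges to a weighted sum of centered chi-square variables. In this paper, we prove that theorem by applying one elementary replacement inequality twice. The function that bounds the Taylor remainder is itself an allowed test function, so the inequality estimates its own error term. The proof needs no central limit theorem, law of large numbers or truncation. It covers all symmetric square-integrable similarities and gives a finite-sample error bound.

## 1. Introduction

Sequencing studies test many sets of variants, which makes permutation p-values expensive and asymptotic null distributions valuable. Wei and Lu (2015) proposed GSU, an average of products of genetic and phenotype similarities, and stated its null limit as their Theorem 1. Their proof uses a Donsker theorem and the absolute summability of the eigenvalues of both similarities. Summability does not follow from their second moment assumptions (Appendix A). A later version of the theorem instead places conditions on the diagonals of the similarities (Wei and Lu, 2018).

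The original statement is nevertheless true, because GSU is a degenerate U statistic. The closest existing arguments fall into two groups: finite-rank arguments and replacement arguments. The finite-rank argument (Gregory, 1977; Serfling, 1980, Section 5.5.2; van der Vaart, 1998, Section 12.3) is the simplest earlier proof known to us, and recent work still refers to it (Choudhary and Kuchibhotla, 2026; Liu et al., 2026). It cuts the spectral expansion at a finite rank. It treats the retained part with the multivariate central limit theorem, the law of large numbers and Slutsky's lemma. It then bounds the discarded part uniformly in the sample size and interchanges two limits.

Replacement arguments exchange the observations for Gaussian ones, one at a time (Lindeberg, 1922). Invariance principles of this kind for polynomials and other nonlinear statistics are due to Rotar' (1973, 1979), Chatterjee (2006) and Mossel et al. (2010). Huang et al. (2023) applied the method to U statistics, using a spectral truncation and moments of order greater than two. A recent preprint (arXiv:2612.49954, Appendix E) states a Gaussian comparison for inner-product kernels under a Lindeberg condition; we have not examined its proof. The main work in the replacement method is to bound the Taylor remainder, usually by higher moments or by truncation.

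We follow the replacement method, and observe that the remainder needs no separate argument. The resulting proof has three features: 1) it rests on a single lemma, proved by Taylor's formula; 2) it has no cutoff parameter and quotes no probabilistic limit theorem; 3) it requires only second moments, with no condition on the signs or the summability of the eigenvalues.

## 2. Generalized Similarity U

### 2.1 Weighted U Statistic

Let $(G_i,Y_i)$, $1\le i\le n$, be independent copies of a genotype–phenotype pair $(G,Y)$, where $n\ge2$. The variables may take values in arbitrary measurable spaces. Let $f$ and $h$ be real symmetric measurable similarities with $Ef^2(G_1,G_2)<\infty$ and $Eh^2(Y_1,Y_2)<\infty$. The centered phenotype similarity is
$$
\tilde h(y,y')=h(y,y')-Eh(y,Y_2)-Eh(Y_1,y')+Eh(Y_1,Y_2),
$$
and $\tilde f$ is obtained from $f$ by the same formula. The statistic of Wei and Lu is
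$$
U=\frac1{n(n-1)}\sum_{i\ne j}\tilde f(G_i,G_j)\,\tilde h(Y_i,Y_j).
$$

### 2.2 Similarity Scores

The weights of the limit come from the spectral theorem for Hilbert–Schmidt operators (Reed and Simon, 1980, Theorems VI.16 and VI.23). It states that a real symmetric square-integrable kernel has an $L^2$ expansion in orthonormal eigenfunctions of its integral operator, with real square-summable eigenvalues. Listing only the nonzero eigenvalues, with multiplicity, we have
$$
\tilde h(y,y')=\sum_s\lambda_s\phi_s(y)\phi_s(y'),\qquad
\tilde f(g,g')=\sum_t\eta_t\varphi_t(g)\varphi_t(g').
$$
For each pair $k=(s,t)$, define a weight and a score by
$$
a_k=\eta_t\lambda_s,\qquad \xi_{ik}=\varphi_t(G_i)\phi_s(Y_i).
$$
Write $\xi_i=(\xi_{ik})_k$ and $\sigma^2=\sum_ka_k^2<\infty$.

We call a random sequence *standardized* if its coordinates have mean zero, have variance one and are uncorrelated. For two independent standardized sequences $u$ and $v$, the products $u_kv_k$ are orthonormal. Hence
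$$
B(u,v)=\sum_ka_ku_kv_k
$$
converges in $L^2$, in any order, and $EB(u,v)^2=\sigma^2$. When $Y\perp G$, the $\xi_i$ are standardized and (Appendix A)
$$
nU=T(\xi_1,\dots,\xi_n),\qquad\text{where}\quad T(x_1,\dots,x_n)=\frac2{n-1}\sum_{i<j}B(x_i,x_j).\tag{1}
$$

### 2.3 Hypothesis testing

The sum in (1) has no diagonal terms, so $T$ is affine in the scores of each subject. Exchanging those scores for Gaussian ones therefore leaves the first two conditional moments of $T$ unchanged. Once all subjects are Gaussian, the chi-square variables appear exactly, as squared normalized sample means. This leads to the theorem of Wei and Lu, whose proof is in Appendix B.

**Theorem 1.** *If $Eh^2(Y_1,Y_2)<\infty$, $Ef^2(G_1,G_2)<\infty$ and $Y\perp G$, then*
$$
nU\xrightarrow{D}W=\sum_t\eta_t\sum_s\lambda_s(\chi^2_{st}-1).
$$
*Here the $\chi^2_{st}$ are independent chi-square variables with one degree of freedom, and the series converges in $L^2$.*

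### 2.4 The finite-sample error

The proof gives an explicit inequality, (7) below, for every $n$. With third moments it takes the following form, derived in Appendix C.

**Corollary 1.** *In the setting of Theorem 1, suppose that $\beta=E|\tilde f(G_1,G_2)|^3\,E|\tilde h(Y_1,Y_2)|^3$ is finite. If $F\in C^3(\mathbb R)$ satisfies $|F'|\le1$, $|F''|\le1/2$ and $|F'''|\le1$, then*
$$
|EF(nU)-EF(W)|\le\frac{48\beta+\sqrt2\,\sigma}{\sqrt{n-1}}.
$$

## 3. Discussion

The finite-rank proof handles three objects by three different means: the leading coordinates by the central limit theorem, their diagonal terms by the law of large numbers, and the spectral tail by a uniform variance bound. Further results on weak convergence then put the pieces together. The proof given here treats all coordinates at once, using Taylor's formula, orthogonality and dominated convergence. The finite-rank proof is also short when its ingredients are quoted. The simplification is that those ingredients are no longer needed, and that the one lemma used in their place takes only a few lines to prove.

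Several of the ideas are borrowed. The telescoping step is Lindeberg's, and the exchange of a whole orthonormal family at once appears in Mossel et al. (2010). The splitting of the Gaussian statistic into sample means and sample variances is classical; see Choudhary and Kuchibhotla (2026, Section 2.1). The test classes of Zolotarev's metrics also contain their own remainder functions, which are multiples of $|x|^s$ (see Shevtsova, 2019, Section 1.3). Our contribution is to use a class with this property whose members grow at most quadratically, and to apply the replacement inequality to its own remainder. This removes both the truncation and the extra moments used by Huang et al. (2023).

Like the original theorem, our result concerns similarities centered at their population means. Corollary 1 concerns smooth test functions. For sharp rates in the Kolmogorov distance, see Liu et al. (2026).

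## Appendix A: Centered Similarity

By Jensen's inequality $\tilde h$ is square integrable, and its definition gives $E\{\tilde h(Y_1,Y_2)\mid Y_2\}=0$. The eigenvalue equation then yields
$$
\lambda_sE\phi_s(Y_1)=E\{\tilde h(Y_1,Y_2)\phi_s(Y_2)\}=0,
$$
so $E\phi_s(Y)=0$. Under $Y\perp G$, expectations factor. For $k=(s,t)$ and $k'=(s',t')$ we obtain $E\xi_{ik}=0$ and $E\xi_{ik}\xi_{ik'}=\delta_{ss'}\delta_{tt'}$. Thus $\xi_i$ is standardized.

For $i\ne j$, the expansions of $\tilde f(G_i,G_j)$ and $\tilde h(Y_i,Y_j)$ converge in $L^2$ and are independent of each other. The $L^2$ norm of a product of independent variables is the product of their norms, so the two expansions may be multiplied. This gives $\tilde f(G_i,G_j)\tilde h(Y_i,Y_j)=B(\xi_i,\xi_j)$ almost surely, which proves (1).

*Remark.* Even a bounded similarity can have eigenvalues that are not absolutely summable. Let $Y$ be uniform on a circle of length one, and let $h$ indicate that two points lie within distance $1/4$. The Fourier basis diagonalizes $\tilde h$, with eigenvalues $\sin(\pi m/2)/(\pi m)$, $m\ge1$, each occurring twice.

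## Appendix B: Proof of Theorem 1

**Test functions.** Call $F\in C^2(\mathbb R)$ *admissible* if
$$
|F''(r+y)-F''(r)|\le\min(|y|,1)\quad\text{for all }r,y.
$$
Define $\psi$ by $\psi''(y)=\min(|y|,1)$ and $\psi(0)=\psi'(0)=0$. Then $0\le\psi(y)\le\min(y^2/2,|y|^3/6)$. Since $\psi''$ is 1-Lipschitz with values in $[0,1]$, **the function $\psi$ is itself admissible**. For every admissible $F$, Taylor's formula gives
$$
\Big|F(r+y)-F(r)-F'(r)y-\tfrac12F''(r)y^2\Big|\le y^2\int_0^1(1-\tau)\psi''(\tau y)\,d\tau=\psi(y).\tag{2}
$$

**Replacement.** Let the $\gamma_{ik}$ be independent standard normal variables, independent of the data, and put $\gamma_i=(\gamma_{ik})_k$. A *hybrid* is a list $x=(x_1,\dots,x_n)$ in which each $x_i$ is either $\xi_i$ or $\gamma_i$, by a nonrandom choice. The two pure lists are denoted by $\xi$ and $\gamma$. For a form
$$
Q(x)=\sum_{i<j}c_{ij}B(x_i,x_j)
$$
with real constants $c_{ij}=c_{ji}$, let $Q_i(x)=\sum_{j\ne i}c_{ij}B(x_i,x_j)$ be the part that involves subject $i$.

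**Lemma 1.** *If $F$ is admissible and the hybrids $x$ and $x'$ agree outside a set $I$ of subjects, then*
$$
|EF(Q(x))-EF(Q(x'))|\le2\sum_{i\in I}\max_zE\psi(Q_i(z)),
$$
*where the maximum is over all hybrids $z$.*

*Proof.* By changing one subject at a time, we may assume $I=\{i\}$. Let $\mathcal F$ be the $\sigma$-field generated by the $x_j$ with $j\ne i$. Then $Q(x)=R+Q_i(x)$ and $Q(x')=R+Q_i(x')$ for the same $\mathcal F$-measurable $R\in L^2$. Moreover, $Q_i(x)=\sum_kv_kx_{ik}$, where $v_k=a_k\sum_{j\ne i}c_{ij}x_{jk}$ is $\mathcal F$-measurable. Since $x_i$ is standardized and independent of $\mathcal F$,
$$
E\{Q_i(x)\mid\mathcal F\}=0,\qquad E\{Q_i(x)^2\mid\mathcal F\}=\sum_kv_k^2.
$$
These identities hold for finite sums over $k$ and extend by $L^2$ convergence. They also hold for $Q_i(x')$, with the same $v_k$.

Apply (2) at $r=R$, once with $y=Q_i(x)$ and once with $y=Q_i(x')$. All terms are integrable because $F''$ is bounded. The two Taylor polynomials have the same expectation, so the difference is at most $E\psi(Q_i(x))+E\psi(Q_i(x'))$. ∎

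In any hybrid, $B(x_i,x_j)$ has the law of one of the three variables $B(\xi_1,\xi_2)$, $B(\xi_1,\gamma_2)$ and $B(\gamma_1,\gamma_2)$. Let $\omega(\varepsilon)$ be the maximum of $E\psi(\varepsilon V)$ over these three variables $V$. Each is square integrable, so dominated convergence gives
$$
\omega(\varepsilon)\le\varepsilon^2\max_VE\{V^2\min(1,\varepsilon|V|)\}=o(\varepsilon^2)\qquad(\varepsilon\downarrow0).\tag{3}
$$
Write $d=n-1$.

**First application: the remainder.** Fix a subject $i$ and a hybrid $x$. Apply Lemma 1 with $F=\psi$ to the form
$$
Q(x)=T_i(x)=\frac2d\sum_{j\ne i}B(x_i,x_j),
$$
letting $x'$ keep $x_i$ and use $\gamma_j$ for every $j\ne i$. The part of $T_i$ that involves such a subject $j$ is the single term $(2/d)B(x_i,x_j)$. Also,
$$
T_i(x')=\frac2{\sqrt d}\,B\Big(x_i,\ \frac1{\sqrt d}\sum_{j\ne i}\gamma_j\Big),
$$
where the second argument is again a standard normal sequence independent of $x_i$. Therefore
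$$
E\psi(T_i(x))\le\delta_n:=\omega(2/\sqrt d)+2d\,\omega(2/d).\tag{4}
$$
By (3), $n\delta_n\to0$.

**Second application: the statistic.** Apply Lemma 1 to $Q=T$ and the hybrids $\xi$ and $\gamma$. By (1) and (4), every admissible $F$ satisfies
$$
|EF(nU)-EF(T(\gamma))|\le2n\delta_n.\tag{5}
$$

**The Gaussian statistic.** Let
$$
Z_k=\frac1{\sqrt n}\sum_i\gamma_{ik},\qquad S_k^2=\frac1d\Big(\sum_i\gamma_{ik}^2-Z_k^2\Big).
$$
The $Z_k$ are independent standard normal variables, so we may take $W=\sum_ka_k(Z_k^2-1)$. This orthogonal series converges in $L^2$ under any ordering or grouping. The $S_k^2$ are sample variances of independent normal samples, so they are independent with mean $1$ and variance $2/d$. The identity $d^{-1}\sum_{i\ne j}\gamma_{ik}\gamma_{jk}=Z_k^2-S_k^2$ gives
$$
T(\gamma)=W-\sum_ka_k(S_k^2-1),\qquad\text{hence}\quad E\{T(\gamma)-W\}^2=\frac{2\sigma^2}{d}.\tag{6}
$$

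By (5) and (6), every admissible $F$ with $|F'|\le1$ satisfies
$$
|EF(nU)-EF(W)|\le2n\delta_n+\sigma\sqrt{2/d}\longrightarrow0.\tag{7}
$$
Any smooth function whose first three derivatives are bounded is a constant multiple of such an $F$. Bounding the indicator of $(-\infty,w]$ from above and below by these functions shows that $P(nU\le w)\to P(W\le w)$ at every continuity point $w$ of the limit. ∎

## Appendix C: Proof of Corollary 1

We have $E|B(\xi_1,\xi_2)|^3=\beta$. Given $\xi_1$, the variable $B(\xi_1,\gamma_2)$ is centered normal, with variance $E\{B(\xi_1,\xi_2)^2\mid\xi_1\}$. A standard normal variable has third absolute moment $\sqrt{8/\pi}$, so the conditional Jensen inequality gives $E|B(\xi_1,\gamma_2)|^3\le\sqrt{8/\pi}\,\beta$. Conditioning on $\gamma_2$ in the same way gives $E|B(\gamma_1,\gamma_2)|^3\le(8/\pi)\beta\le3\beta$.

Since $\psi(y)\le|y|^3/6$, it follows that $\omega(\varepsilon)\le\beta\varepsilon^3/2$. Using $n\le2d$,
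$$
2n\delta_n\le4d\big(4\beta d^{-3/2}+8\beta d^{-2}\big)\le48\beta/\sqrt d.
$$
The function $F$ in the corollary is admissible and has $|F'|\le1$, so (7) gives the result. ∎
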